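# Sharp thresholds and large-degree lower bounds for clustering in small dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations from a mixture of $2K$ product Bernoulli or isotropic Gaussian distributions in dimension $d\ll K$, with separation of order $\Delta$. Carpentier and Verzelen built such a mixture from a dual BCH code, with $K=(d+1)^m$. They proved that low-degree polynomials fail when $\Delta^2\ll(K^2d^{3/2}/n)^{1/(2m+2)}\wedge\sqrt d$, and left open a gap of order $\sqrt d$ in the sample size. We close this gap: up to polylogarithmic factors, the threshold is $(K^2d^2/n)^{1/(2m+2)}\wedge\sqrt d$, for both types of noise. Above it, and at a separation at least polylogarithmic, a low-degree polynomial and a polynomial-time algorithm both succeed. For random sign centers, we then prove a lower bound with no logarithmic loss, valid up to degrees $D$ of order $d/\Delta^4$. For $m\ge2$ and $K\gg d^mD^{m-1}$, polynomials of degree $D$ need $n\gtrsim K^2d^{m+1}/(D^m\Delta^{4m+4})$ observations.

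## 1 Introduction

When a mixture has many more groups than dimensions, its covariance matrix says little about the groups, and efficient procedures turn to moment tensors of higher order. This paper is about the number of observations that this requires.

### 1.1 Gaussian and Bernoulli mixtures

Each observation $Y_i\in\mathbb R^d$ has a hidden label $k^*(i)$ and is a noisy version of the center of its group. In a Gaussian mixture, the noise is $\mathcal N(0,I_d)$. In a Bernoulli mixture, the coordinates are independent signs whose means are those of the center. The separation, of order $\Delta$, is the smallest distance between two centers.

### 1.2 Efficient procedures and low-degree barriers

**Low-degree polynomials.** Following [SW22], we measure the difficulty of estimating $x:=\mathbf 1\{k^*(1)=k^*(2)\}$ by
$$\mathrm{Corr}_{\le D}:=\sup\big\{\mathbb E[xP(Y)]:\ \deg P\le D,\ \mathbb E[P^2]\le1\big\}.$$
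Its square ranges from $K^{-2}$, for a random guess, to $K^{-1}$, for perfect estimation. Degree $D$ is commonly used as a heuristic proxy for running time $\exp(\tilde O(D))$ [KWB22].

**General mixtures.** Even, Giraud and Verzelen [EGV25] established low-degree hardness for $\Delta^2\ll_{\log}\sqrt{dK^2/n}\wedge\sqrt d$. For $d\ge K$, hardness also holds for $\Delta^2\ll_{\log}Kn^{-1/4}\wedge\sqrt K$ [CV26a]. Conversely, Liu and Li [LL22] cluster Gaussian mixtures in polynomial time at a polylogarithmic separation, from a large polynomial number of observations.

**BCH centers.** Carpentier and Verzelen [CV26b] introduced a Bernoulli mixture with $K=(d+1)^m$ whose first $2m+1$ moment tensors are those of pure noise. Their main theorem gives hardness for
$$\Delta^2\ll_{\log}\big(K^2d^{3/2}/n\big)^{1/(2m+2)}\wedge\sqrt d.\tag{1}$$
They observed that the tensor of order $2m+2$ can be recovered from $\sqrt d$ times more observations, and conjectured that it then reveals the centers in polynomial time. They left open the location of the threshold, as well as a direct proof for Gaussian noise.

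**Random centers.** The same authors [CV26c] later treated Gaussian centers with $K=d^{p/2}$. Writing $r=\lceil p\rceil$, their Theorem 2.1 gives $\mathrm{Corr}_{\le D}=O(1/K)$ when
$$\Delta^4\le D^{-800}d,\qquad K\ge D^{800r}d^{(r-1)/2},\qquad 16D^2\le n\le D^{-400r}K^2d^{r/2}/\Delta^{2r}.\tag{2}$$
At logarithmic degree and for non-integer $p$, this is tight up to subpolynomial factors. They also show that symmetrized centers are harder, and conjecture that $K^3d$ observations suffice in the worst case. That work leaves the BCH gap open. Moreover, for $\Delta\ge1$, the main lower bounds of both papers require $D\le d^{1/600}$. We address two questions:

- *What is the threshold for the BCH mixture?*
- *How many observations are needed when the degree is a large power of $d$?*

### 1.3 Our contribution

We answer the first question up to polylogarithmic factors. Theorem 1 replaces $d^{3/2}$ by $d^2$ in (1), for Bernoulli and Gaussian noise. Theorem 2 shows that this is optimal for low-degree polynomials, and proves the conjecture of [CV26b] on polynomial-time recovery.

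For the second question, Theorem 3 treats symmetric random sign centers. For $m\ge2$, it gives $\mathrm{Corr}_{\le D}=(1+o(1))/K$ when
$$\Delta^4\ll d/D,\qquad K\gg D^{m-1}d^m,\qquad n\ll D^{-m}K^2d^{m+1}/\Delta^{4m+4},$$
with no hidden logarithm. At polylogarithmic degree and separation, with $K$ close to $d^m$, this is the sample size $K^3d$ identified in [CV26c]. The new content is the dependence on $D$: its range extends to $d/\Delta^4$, and its exponents agree with known trade-offs for tensor problems (Section 4).

### 1.4 Other related works

**Proof techniques.** Theorem 1 starts from the cumulant bound of Schramm and Wein [SW22], in the dual form of Sohn and Wein [SW25]. We expand the cumulants in characters, apply Weil's bound, and control the terms that do not cancel through a variant of the ear decomposition of matroids. For Theorem 3, we use the randomness of the centers for low-order moments and the noise for high-order moments. This division and the symmetrization appear in [CV26c], and the triangular inversion over random components goes back to Wein [Wei23]. Our gain comes from expanding the inverse over trees and bounding each tree by hypercontractivity.

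**BCH codes.** Kaufman and Litsyn [KL06] proved that long extended BCH codes are spanned by their words of minimum weight. Theorem 2 needs a counting version of this fact for the shortened code, which we prove directly.

### 1.5 Organization

Section 2 states the results, Section 3 describes the BCH centers, and Section 4 discusses what remains open. Theorem 1 is proved in Sections 5 and 6. Theorems 2 and 3 are proved in Appendices A and B.

### 1.6 Notation

Subsets of $[d]$, also called *words*, form a vector space over $\mathbb F_2$ under the symmetric difference $\oplus$. A set is *even* if its size is even. We write $y^S=\prod_{j\in S}y_j$ and $\partial_S=\prod_{j\in S}\partial/\partial y_j$, and $(N)_r$ is the falling factorial. The constants $C,c$, and those in $O(\cdot)$ and $\gtrsim$, depend only on $m$. The subscript $\log$ hides polylogarithmic factors. Throughout,
$$q:=2m+2.$$

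## 2 Model and main results

Let $m\ge1$, $n\ge2$, $0<\Delta\le\sqrt d$ and $\eta:=\Delta/\sqrt d$. Vectors $c_1,\dots,c_K\in\{\pm1\}^d$ are drawn from one of two priors.

- **BCH prior** [CV26b]. Here $d=2^u-1$, $K=(d+1)^m$ and $c_{k,j}=a_j\mu_k(\sigma(j))$. The $\mu_k$ are the codewords of Section 3, $\sigma$ is a uniform permutation, and the $a_j$ are independent uniform signs.
- **Uniform prior.** Here $d$ and $K$ are arbitrary, and the $c_k$ are i.i.d. uniform.

Independently, draw i.i.d. uniform labels $k^*(i)\in[K]$ and signs $z_i$, and set $s_i:=z_ic_{k^*(i)}$. Given these latent variables, the entries $Y_{ij}$ are independent. They are signs with mean $\eta s_{ij}$ in the Bernoulli model, and have law $\mathcal N(\eta s_{ij},1)$ in the Gaussian model. **All three theorems hold in both models.**

The $2K$ centers $\pm\eta c_k$ have separation in $[\Delta,2\Delta]$ when $|\langle c_k,c_{k'}\rangle|\le d/2$ for all $k\ne k'$. Under the BCH prior, this holds for $d\ge16m^2$ by Lemma 1. Under the uniform prior, it holds with probability at least $1-K^2e^{-d/8}$.

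Define
$$\Delta^2_{\mathrm{BCH}}:=\frac{d}{n^{1/q}\vee\sqrt d}\asymp\Big(\frac{K^2d^2}{n}\Big)^{1/(2m+2)}\wedge\sqrt d .$$

**Theorem 1.** *Consider the BCH prior and any $D\ge1$. If $\rho:=128\,mD^4\Delta^2/\Delta^2_{\mathrm{BCH}}\le1/2$, then*
$$\mathrm{Corr}^2_{\le D}\le\frac{1+2\rho^4}{K^2}.$$

**Theorem 2.** *Consider the BCH prior. There is $C=C(m)$ such that the following holds for $d\ge C$.*

1. *If $n\ge C\log(d)\,(d/\Delta^2)^q$, an algorithm running in time polynomial in $n$ and $K$ outputs the set $\{\pm c_k\}$ with probability at least $1-1/d$.*
2. *If $\Delta^2\ge C\log(nd)\,(1\vee\Delta^2_{\mathrm{BCH}})$, such an algorithm recovers the partition into $2K$ groups with probability at least $1-2/d$.*
3. *If $\Delta^2\ge(\log d)^C(1\vee\Delta^2_{\mathrm{BCH}})$, a polynomial $P$ of degree $D\le(\log d)^C$ satisfies $\mathbb E(P-x)^2\le e^{-\log^2d}$. In particular, $\mathrm{Corr}^2_{\le D}\ge K^{-1}-e^{-\log^2d}$.*

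At a sufficiently large polylogarithmic separation, the low-degree sample complexity of the BCH mixture is therefore $K^2d^2$, up to polylogarithmic factors.

**Theorem 3.** *Consider the uniform prior and any integers $m,D\ge1$. Set*
$$\varepsilon:=\frac{D\Delta^4}{d}\ \vee\ \frac{D^{(m-1)\vee1}d^m}{K}\ \vee\ \frac{D^m\,n\,\Delta^{4m+4}}{K^2d^{m+1}}.$$
*There is $C=C(m)$ such that, if $\varepsilon\le1/C$, then $\mathrm{Corr}^2_{\le D}\le(1+C\varepsilon)/K^2$.*

For example, take $K=d^4$, a polylogarithmic separation and $m=3$. Then even polynomials of degree $d^{0.4}$ need $n\gtrsim_{\log}K^2d^{2.8}$.

## 3 Definition and properties of the BCH centers

Let $\mathbb F$ be the field with $d+1$ elements and $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ its trace. Identify $[d]$ with $\mathbb F\setminus\{0\}$ and $[K]$ with the group $G:=\mathbb F^m$. Set
$$h(v):=(v,v^3,\dots,v^{2m-1})\in G,\qquad h(V):=\sum_{v\in V}h(v),\qquad\mu_k(v):=(-1)^{\mathrm{Tr}\langle k,h(v)\rangle}.$$
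These are the vectors of [CV26b], up to indexing. We have $\mu_k\mu_{k'}=\mu_{k+k'}$ and, by orthogonality of characters,
$$\frac1K\sum_{k\in G}\prod_{v\in V}\mu_k(v)=\mathbf 1\{h(V)=0\}.\tag{3}$$
For $\xi\in G^d$, let $\phi(\xi):=\mathbb E_\sigma\prod_j\mu_{\xi_j}(\sigma(j))$.

**Lemma 1.**

1. *A nonempty even set $V\subset\mathbb F$ with $h(V)=0$ has at least $q$ elements.*
2. *For $k\neq0$, we have $|\sum_{v\ne0}\mu_k(v)|\le2m\sqrt d$.*
3. *If $\xi$ has $z$ nonzero coordinates, then $|\phi(\xi)|\le(4mz/\sqrt d)^z$.*

*Proof.* (1) Squaring is additive in $\mathbb F$, so the power sums of $V$ of orders $1,\dots,2m$ vanish. If $|V|\le2m$, this contradicts the invertibility of the Vandermonde matrix of $V\setminus\{0\}$.

(2) Weil's bound [LN97, Theorem 5.38] states that $|\sum_{v\in\mathbb F}(-1)^{\mathrm{Tr}f(v)}|\le(\deg f-1)\sqrt{d+1}$ for every polynomial $f$ of odd degree. Our sum is thus at most $(2m-2)\sqrt{d+1}+1$. This gives the claim if $2m<\sqrt d$, and otherwise the claim is trivial.

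(3) We may assume $z\le d/2$, since otherwise the bound exceeds one. Let $Z$ be the support of $\xi$. The sieve for distinct coordinates (see [LW10]) gives
$$(d)_z\,\phi(\xi)=\sum_{\pi\in\mathfrak S_Z}\mathrm{sgn}(\pi)\prod_{O\text{ cycle of }\pi}\ \sum_{v\neq0}\prod_{j\in O}\mu_{\xi_j}(v).$$
Indeed, the signs of the permutations that fix a non-injective tuple sum to zero. A fixed point contributes at most $2m\sqrt d$, and a longer cycle at most $d\le(2m\sqrt d)^{|O|}$. Hence $|\phi(\xi)|\le z!\,(2m\sqrt d)^z(2/d)^z$. ∎

We write
$$T_S:=\mathbb E[s_i^S\mid\sigma,a]=a^S\,\mathbf 1\{S\text{ is even and }h(\sigma(S))=0\}.$$
By Lemma 1, $T_S=\mathbf 1\{S=\emptyset\}$ when $|S|<q$.

## 4 Discussion

**BCH centers and random centers.** For $m\ge3$, the sample size $K^2d^2$ is polynomially smaller than the $K^3$ required by Gaussian centers. Exact moment matching therefore does not by itself produce the hardest mixtures. This was stated in [CV26c] conditionally on the conjecture that Theorem 2 proves.

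**The exponents of $D$ in Theorem 3.** Random tensors of order $4$ can be decomposed in time $d^{\tilde O(D)}$ up to rank about $d^2D$ [JMX26], which is our condition on $K$ for $m=2$. Remark 1.2 of [JMX26] reports a matching low-degree bound for tensor decomposition when $D\le d^{1/3}$. Our condition on $n$ is the degree-$D$ threshold of tensor PCA of order $q$ [KWB22], at squared signal-to-noise ratio $n\Delta^{2q}/K^2$. We therefore expect these exponents to be optimal for $m\ge2$, but we do not prove an upper bound matching Theorem 3.

## 5 Proof organization for Theorem 1

### 5.1 Dual certificates

A *certificate* is a random variable $\Psi$, which may depend on the latent variables, such that $\mathbb E[\Psi P]=\mathbb E[xP]$ whenever $\deg P\le D$. By Cauchy–Schwarz, $\mathrm{Corr}^2_{\le D}\le\mathbb E\Psi^2$.

The assumptions of Theorems 1 and 3 imply $\eta\le1/2$. Let $p_{\pm1}$ be the density, or mass function, of $Y_{ij}$ given $s_{ij}=\pm1$, and set
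$$\zeta_{ij}:=\frac{s_{ij}}2\Big(1-\frac{p_{-s_{ij}}(Y_{ij})}{p_{s_{ij}}(Y_{ij})}\Big).$$

**Lemma 2.** *Conditionally on the latent variables, the $\zeta_{ij}$ are independent and centered, with a constant variance $\gamma^2\le2\eta^2$. If $\deg P\le D$, the conditional mean of $P(Y)$ is a multilinear polynomial $\bar P(s)$ of degree at most $D$. For $\alpha\subset[n]\times[d]$, the conditional mean of $\zeta^\alpha P(Y)$ is $\partial_\alpha\bar P(s)$.*

*Proof.* The variance is $\eta^2/(1-\eta^2)$ in the Bernoulli model and $(e^{4\eta^2}-1)/4$ in the Gaussian model. If $f(Y_{ij})$ has conditional mean $f_0+f_1s_{ij}$, then $\zeta_{ij}f(Y_{ij})$ has conditional mean $\frac{s_{ij}}2\cdot2f_1s_{ij}=f_1$. Take products over the entries. ∎

### 5.2 The cumulant bound

Define the cumulants $\kappa_\alpha$ recursively by
$$\mathbb E[xs^\alpha]=\sum_{\beta\subset\alpha}\kappa_\beta\,\mathbb E[s^{\alpha\setminus\beta}],\tag{4}$$
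so that $\kappa_\emptyset=1/K$. By Lemma 2, $\sum_{|\alpha|\le D}\kappa_\alpha\zeta^\alpha$ is a certificate with orthogonal summands. Hence
$$\mathrm{Corr}^2_{\le D}\le\sum_{|\alpha|\le D}\gamma^{2|\alpha|}\kappa_\alpha^2.\tag{5}$$

**Proposition 1.** *Consider the BCH prior. Let $\alpha$ have $\ell\ge1$ entries, occupying $w$ columns and $r$ rows other than rows $1$ and $2$. Then $\kappa_\alpha=0$ unless $\ell\ge4\vee2w\vee qr$, and*
$$K|\kappa_\alpha|\le(\ell+1)^\ell(4m\ell)^{\ell/2}\,d^{-w/2+(\ell-qr)/4}.$$

### 5.3 Proof of Theorem 1

Fix $4\le\ell\le D$. There are at most $\ell^2\le2^\ell$ pairs $(w,r)$ with $2w\vee qr\le\ell$. For each of them, the number of sets $\alpha$ is at most
$$n^rd^w\binom{(r+2)w}{\ell}\le n^rd^w(2\ell)^\ell.$$
Moreover, $n^rd^{(\ell-qr)/2}\le(n^{1/q}\vee\sqrt d)^\ell$. Proposition 1 therefore gives
$$K^2\sum_{|\alpha|=\ell}\gamma^{2\ell}\kappa_\alpha^2\le\Big[2\cdot2\ell\cdot4\ell^2\cdot4m\ell\cdot2\eta^2\,(n^{1/q}\vee\sqrt d)\Big]^\ell\le\rho^\ell .$$
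Summing over $\ell\ge4$ in (5) concludes the proof. ∎

## 6 Cumulants of the BCH mixture

We now prove Proposition 1.

### 6.1 Expansion in characters

Inverting (4) gives
$$\kappa_\alpha=\sum_{p\ge0}(-1)^p\sum_{\alpha_0\sqcup\dots\sqcup\alpha_p=\alpha}\mathbb E[xs^{\alpha_0}]\prod_{b=1}^p\mathbb E[s^{\alpha_b}].\tag{6}$$
The partitions are ordered and only $\alpha_0$ may be empty, so there are at most $(\ell+1)^\ell$ of them. If $\beta_i\subset[d]$ denotes row $i$ of $\beta$, then
$$\mathbb E[s^\beta]=\mathbb E\prod_iT_{\beta_i},\qquad K\,\mathbb E[xs^\beta]=\mathbf 1\{\beta_1,\beta_2\text{ even}\}\ \mathbb E\Big[T_{\beta_1\oplus\beta_2}\prod_{i\ge3}T_{\beta_i}\Big].$$
In a nonzero summand of (6), all rows and columns of each block are thus even, and each nonempty row of index at least $3$ has at least $q$ entries. This proves the first assertion of the proposition. From now on, we keep only the partitions whose blocks have even rows.

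Cut the blocks into *atoms* as follows. Rows $1$ and $2$ of $\alpha_0$ together form the *root* atom $o$, which may be empty. Every other nonempty row of a block is an atom. The word $S_e$ of an atom $e$ is the set of columns in which it has an odd number of entries. The root *occupies* rows $1$ and $2$, and any other atom occupies its own row. Two atoms *clash* if they occupy a common row.

For a set $J$ of atoms, let $S_J:=\oplus_{e\in J}S_e$, and let $R_J$ be the span of $(S_e)_{e\in J}$. Call $J$ *admissible* if

- (a) it contains no clash;
- (b) each nonempty word of $R_J$ has at least $q$ elements;
- (c) $S_J=\emptyset$.

Set $M(J):=\mathbf 1\{J\text{ contains no clash}\}\,\mathbb E\prod_{e\in J}T_{S_e}$. Grouping (6) according to the resulting set $I$ of atoms, we get $K\kappa_\alpha=\sum_I\kappa(I)$, where
$$\kappa(I):=\sum_{p\ge0}(-1)^p\sum_{\substack{J_0\sqcup\dots\sqcup J_p=I\\ o\in J_0,\ J_b\ne\emptyset}}\ \prod_{b=0}^pM(J_b).\tag{7}$$

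For a space $R$ of words, let $R^G\subset G^d$ be the group generated by the vectors $k\mathbf 1_U$, with $k\in G$ and $U\in R$. In an $\mathbb F_2$-basis of $G$, an element of $R^G$ is a list of $um$ words of $R$, so $|R^G|=K^{\dim R}$.

By Lemma 1(1) and the symmetry of the signs $a_j$, $M(J)$ vanishes unless $J$ is admissible. Applying (3) to each atom then yields
$$M(J)=M^0(J)\sum_{\xi\in R_J^G}\phi(\xi),\qquad M^0(J):=\mathbf 1\{J\text{ admissible}\}\,K^{-\dim R_J}.\tag{8}$$
Thus $\kappa(I)$ is a sum of *terms*. A term is indexed by admissible blocks $J_0,\dots,J_p$ and by vectors $\xi_b\in R^G_{J_b}$, and its value is $(-1)^p\prod_bK^{-\dim R_{J_b}}\phi(\xi_b)$.

### 6.2 Cancellations

Fix $I$. A *short link* is an inclusion-minimal nonempty set $L\subset I$ with $|S_L|<q$. A *link* is a short link or a clashing pair. The *components* of $I$ are the connected components of the hypergraph formed by the links.

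**Lemma 3.** *Let $I'$ be a union of components. A set $J\subset I$ is admissible if and only if $J\cap I'$ and $J\setminus I'$ are. In that case, $R_J$ is the direct sum of $R_{J\cap I'}$ and $R_{J\setminus I'}$.*

*Proof.* Condition (b) holds if and only if $S_L=\emptyset$ for every short link $L\subset J$. Necessity is clear. For sufficiency, suppose that $L\subset J$ is minimal with $0<|S_L|<q$. It contains a short link $L'$, and $S_{L'}=\emptyset$ makes $L\setminus L'$ a smaller such set, a contradiction. Since each link lies in one component, (a) and (b) can be checked separately on $J\cap I'$ and $J\setminus I'$.

Under (b), any $L\subset J$ with $S_L=\emptyset$ is a disjoint union of short links with empty sum, as we can remove them one at a time. Hence $S_{L\cap I'}=S_{L\setminus I'}=\emptyset$. This gives both the claim about (c) and the direct sum. ∎

A component $I'$ not containing $o$ is *idle* in a term if
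$$\xi_b\in R^G_{J_b\setminus I'}\quad\text{for all }b.\tag{9}$$

**Lemma 4.** *$\kappa(I)$ is the sum of the terms with no idle component.*

*Proof.* Let $I'$ be a nonempty union of components not containing $o$. By inclusion–exclusion, it suffices to show that the terms in which all these components are idle sum to zero. By Lemma 3, these are the terms satisfying (9) for the union $I'$. By Lemma 3 and (8), their sum is the expression (7) with $M$ replaced by
$$M'(J):=M(J\setminus I')\,M^0(J\cap I').$$
As a function of the sets $J\ni o$, this expression is the unique solution $\kappa'$ of
$$M'(J)=\sum_{o\in J_0\subset J}\kappa'(J_0)\,M'(J\setminus J_0).$$
Since $\kappa$ solves the same recursion for $M$, the function $J\mapsto\kappa(J)\mathbf 1\{J\cap I'=\emptyset\}$ is a solution. Hence $\kappa'(I)=0$. ∎

### 6.3 The remaining terms

For a given term, let $Z_b$ be the support of $\xi_b$, and let $R'_b:=\{U\in R_{J_b}:U\subset Z_b\}$. Then $\xi_b\in(R'_b)^G$. Set
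$$\delta:=\sum_b\big(\dim R_{J_b}-\dim R'_b\big).$$

**Lemma 5.** *In a term with no idle component,*
$$w\le\sum_b|Z_b|+\frac q2\,\delta+\frac{\ell-qr}2 .$$

*Proof.* We grow a set $I^*$ of explored atoms, starting from $\emptyset$. Let $Q_b:=R'_b+R_{J_b\cap I^*}$. Let $W^*$ be the union of the $Z_b$ and of the columns met by explored atoms. Every word of $Q_b$ is contained in $W^*$.

Each move adds a nonempty set $L$ of unexplored atoms, with $\ell_L$ entries in total. Denote by $\delta_W$, $\delta_Q$ and $\delta_r$ the resulting increases of $|W^*|$, of $\sum_b\dim Q_b$, and of the number of occupied rows of index at least $3$. We shall ensure that
$$2\delta_W\le\ell_L+q(\delta_Q-\delta_r).\tag{10}$$
Summing (10) until $I^*=I$ proves the lemma.

We always have $\delta_r\le|L|$. A column met by $L$ carries at least two of its entries unless it belongs to $S_L$. So, with $W^*$ taken before the move,
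$$2\delta_W\le\ell_L-|S_L\cap W^*|+|S_L\setminus W^*|.\tag{11}$$

*Move 1.* Suppose that some $L\subset J_b\setminus I^*$ satisfies $S_L\in Q_b\setminus\{\emptyset\}$, and take $L$ minimal. No nonempty proper subset of $L$ has its sum in $Q_b$, for otherwise this subset or its complement in $L$ would contradict minimality. Hence $\delta_Q=|L|-1$. Also $S_L\subset W^*$, and $|S_L|\ge q$ by (b). So (11) gives $2\delta_W\le\ell_L-q$, and (10) follows.

When Move 1 is unavailable, $Q_b\cap R_{J_b\setminus I^*}=\{\emptyset\}$ for every $b$. Since $R_{J_b\cap I^*}\subset Q_b\subset R_{J_b}$ and $S_{J_b}=\emptyset$, it follows that
$$Q_b=R_{J_b\cap I^*},\qquad S_{J_b\setminus I^*}=\emptyset,\qquad\delta_Q=\sum_b\dim R_{L\cap J_b}\ \text{ for any }L\subset I\setminus I^*.\tag{12}$$

*Move 2.* Suppose that Move 1 is unavailable, and that some unexplored atom $e\in J_b$ is the root or clashes with an explored atom. Then $e$ occupies no new row of index at least $3$. By (12), $J_b\setminus I^*$ is a disjoint union of minimal nonempty sets with empty sum. Let $L$ be the one containing $e$. Then $\delta_Q=|L|-1\ge\delta_r$, and (11) gives $2\delta_W\le\ell_L$.

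*Move 3.* Suppose that neither move is available and $I^*\ne I$. Then $o\in I^*$. If $I\setminus I^*$ were a union of components, they would all be idle, because $R'_b\subset R_{J_b\cap I^*}$ by (12). So some link $L_0$ meets both $I^*$ and its complement. It is a short link, since Move 2 is unavailable.

Take $L:=L_0\setminus I^*$ and $U:=S_{L_0\cap I^*}\subset W^*$. By minimality of $L_0$, the words of $L$ are linearly independent, so $\delta_Q=|L|\ge\delta_r$. By minimality again,
$$|U|\ge q>|U\oplus S_L|\ge|U|-|S_L\cap W^*|+|S_L\setminus W^*|.$$
Hence (11) gives $2\delta_W\le\ell_L$, and (10) holds. ∎

### 6.4 Proof of Proposition 1

Fix a partition in (6) with admissible blocks. Block $\alpha_b$ meets at most $|\alpha_b|/2$ columns. Hence $\sum_b|Z_b|\le\ell/2$, and there are at most $2^{\ell/2}$ choices for $(Z_b)_b$.

Fix a choice arising from a term with no idle component. At most $K^{\dim R'_b}$ vectors $\xi_b$ have support $Z_b$. By Lemma 1(3), the corresponding terms have total absolute value at most
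$$(2m\ell)^{\ell/2}\,K^{-\delta}\,d^{-\sum_b|Z_b|/2}\le(2m\ell)^{\ell/2}\,d^{-w/2+(\ell-qr)/4}.$$
The inequality uses $K\ge d^{q/4}$ and Lemma 5. We conclude by Lemma 4, summing over the supports and over the at most $(\ell+1)^\ell$ partitions. ∎

## Appendix A. Proof of Theorem 2

Throughout, $d$ is large in terms of $m$. The *mass* of a polynomial is the sum of the absolute values of its coefficients.

### A.1 From the tensor of order $q$ to higher orders

**Lemma 6.** *There is $c>0$ such that, for each even $U\subset[d]$ with $|U|\le c\log d$, there is a deterministic polynomial $Q_U$ in variables $(t_S)_{|S|=q}$ with the following properties.*

- *It has degree at most $|U|$ and mass $d^{O(|U|)}$.*
- *Each of its monomials $t_{S_1}\cdots t_{S_p}$ satisfies $S_1\oplus\dots\oplus S_p=U$.*
- *For every $(\sigma,a)$, we have $|Q_U(T)-T_U|\le1/40$.*

*Proof.* *Step 1: a density estimate.* By Lemma 1(1), $h$ is injective on the $m$-subsets of $\mathbb F$. Let $\mathcal A\subset G$ be the image of the $m$-subsets of $\mathbb F\setminus\{0\}$. We claim that there is $\beta=\beta(m,d)\gtrsim1$ such that, for all distinct nonzero $j,j'$,
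$$\big|\mathcal A\cap(\mathcal A+h(j)+h(j'))\big|/K=\beta+O(1/d).\tag{13}$$

Let $\mathcal H$ be the family of $q$-subsets $V\subset\mathbb F$ with $h(V)=0$. These are the $q$-subsets on which every polynomial of degree at most $2m$ sums to zero. So $\mathcal H$ is invariant under the affine group of $\mathbb F$, which is doubly transitive. The number $N_2$ of members of $\mathcal H$ through two given points is therefore constant.

By Cauchy–Schwarz, at least $(d+1)^q/K=(d+1)^{m+2}$ tuples in $\mathbb F^q$ satisfy $\sum_ih(v_i)=0$. If such a tuple has a repeated entry, all its multiplicities are even by Lemma 1(1), and there are $O(d^{m+1})$ such tuples. Hence $N_2\gtrsim d^m$. Only $O(d^{m-1})$ members of $\mathcal H$ contain $\{0,j,j'\}$, since the last $m$ points of a member are determined by the others.

The cardinality in (13) counts the pairs of $m$-subsets $B,B'$ of $\mathbb F\setminus\{0\}$ for which $B\oplus B'\oplus\{j,j'\}$ is empty or belongs to $\mathcal H$. It therefore equals $\binom{2m}mN_2+O(d^{m-1})$, which proves (13).

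*Step 2: the polynomial.* Take $Q_\emptyset=1$. Otherwise, write $U=\{j_1,j'_1,\dots,j_L,j'_L\}$. Put $t_S:=\mathbf 1\{S=\emptyset\}$ for $|S|<q$, and
$$Q_U(t):=\frac1{K(\beta d)^L}\sum\ \prod_{i=1}^Lt_{B_i\oplus B'_i\oplus\{j_i,j'_i\}}\ t_{B'_i\oplus B_{i+1}\oplus\{v_i\}\oplus\{v_{i+1}\}}.$$
The sum is over all $m$-subsets $B_i,B'_i\subset[d]$ and all $v_i\in[d]$, with indices modulo $L$. The first two properties are clear. They imply $Q_U(T)=0$ when $T_U=0$.

*Step 3: counting.* Suppose that $T_U\neq0$. After relabeling the coordinates, we may take $\sigma$ to be the identity. Every nonzero summand equals $a^U=T_U$.

Let $g_i:=\sum_{l\le i}(h(j_l)+h(j'_l))$, so that $g_0=g_L=0$. A summand is nonzero exactly when there is $g\in G$, necessarily unique, such that
$$h(B_i)=g+g_{i-1}+h(v_i),\qquad h(B'_i)=g+g_i+h(v_i)\qquad\text{for all }i.$$
Set $\mathcal A_i:=(\mathcal A+g_{i-1})\cap(\mathcal A+g_i)$ and $F_i(g):=d^{-1}\sum_{v\ne0}\mathbf 1\{g+h(v)\in\mathcal A_i\}$. For $g$ uniform on $G$, we obtain
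$$Q_U(T)=T_U\,\beta^{-L}\,\mathbb E_g\prod_iF_i(g).$$
By Parseval's identity and Lemma 1(2), $F_i$ has standard deviation at most $2m/\sqrt d$. It takes values in $[0,1]$, and its mean is given by (13). Hence $\mathbb E_g\prod_iF_i=\beta^L+O(L/\sqrt d)$. It suffices to choose $c$ such that $\beta^L\ge d^{-1/4}$. ∎

### A.2 The algorithm: parts 1 and 2

In the Gaussian model, replacing each entry by its sign gives the Bernoulli model with a parameter in $[\eta/2,\eta]$. So we only treat the Bernoulli model.

*The words of size $q$ span $\mathcal C:=\{U:T_U\ne0\}$.* By Lemma 6, their span contains every word of $\mathcal C$ of size at most $2q+2$. By Fourier inversion and Lemma 1(2), each $g\in G$ has at least $d^q/K-(2m\sqrt d)^q>0$ representations as $h(v_1)+\dots+h(v_q)$ with nonzero $v_i$.

Given a longer word $U\in\mathcal C$, choose $U_1\subset U$ of size $q+2$. By the above, there is an even $V$ with $|V|\le q$ and $U_1\oplus V\in\mathcal C$. This word lies in the span, and adding it to $U$ shortens $U$. The claim follows by induction.

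*Recovering the centers.* As in [CV26b], let $\hat T_S:=(n\eta^q)^{-1}\sum_iY_i^S$ for $|S|=q$. By Hoeffding's inequality, rounding $\hat T$ gives $T$ with probability at least $1-2d^q\exp(-n\eta^{2q}/8)$.

Now solve, over $y\in\{\pm1\}^d$, the equations $y^S=T_S$ for all $S\in\mathcal C$ of size $q$. This is a linear system over $\mathbb F_2$. Its solutions are the $y$ with $y^U=a^U$ for all $U\in\mathcal C$. By (3), $\mathcal C$ is the annihilator of the group $\{\pm\mu_k\circ\sigma\}$. The solutions are therefore exactly the $\pm c_k$, which proves part 1.

*Clustering.* If $n\ge d^{m+1}$, the assumption of part 2 implies that of part 1. Assign $Y_i$ to the vector $\pm c_k$ with which it has the largest inner product. The correct vector leads any other by at least $\eta d/2$ in expectation. By Hoeffding's inequality, some assignment is wrong with probability at most $2Kn\,e^{-\Delta^2/32}$.

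If $n<d^{m+1}$, then $\Delta^2\ge C\sqrt d\log(nd)$. Given $s$, the mean of $\langle Y_i,Y_{i'}\rangle$ is $\Delta^2$ if $s_i=s_{i'}$, and at most $\Delta^2/2$ otherwise. Thresholding at $3\Delta^2/4$ fails with probability at most $n^2e^{-\Delta^4/(32d)}$. ∎

### A.3 The polynomial: part 3

*Rounding.* The polynomial $\pi(t)=(5t^3-3t^5)/2$ fixes each $t_0\in\{-1,0,1\}$, and $\pi'(t_0)=0$. Since $|\pi''|\le20$ on $[-1.05,1.05]$, we have $10|\pi(t)-t_0|\le(10|t-t_0|)^2$ for $|t-t_0|\le1/20$. Iterating $\pi$ a total of $O(\log\log d)$ times gives a polynomial $\Pi$ with
$$|t-t_0|\le1/20\ \Longrightarrow\ |\Pi(t)-t_0|\le e^{-\log^3d}.$$

*Construction.* Suppose first that $n\ge d^{m+1}$. Let $L$ be the largest even integer with $2L\le c\log d$, and let $W_{ik}:=\langle Y_i,c_k\rangle/(\eta d)$. Then
$$F:=\sum_k(W_{1k}W_{2k})^L=\frac K{(\eta d)^{2L}}\sum_{j\in[d]^{2L}}T_{\{j_1\}\oplus\dots\oplus\{j_{2L}\}}\prod_{l=1}^LY_{1j_l}Y_{2j_{L+l}}.$$
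Let $\hat F$ be obtained by replacing each $T_U$ by $\Pi(Q_U(\Pi(\hat T)))$, where the inner $\Pi$ acts entrywise. Let $\mathcal E$ be the event that, for all $|S|=q$, all $i\in\{1,2\}$, and all $j$ and $k$,
$$|\hat T_S-T_S|\le1/20,\qquad|W_{ik}-z_i\mathbf 1\{k=k^*(i)\}|\le\log^{-2}d,\qquad|Y_{ij}|\le d.$$
On $\mathcal E$, we have $|F-x|\le o(1)+K(2\log^{-2}d)^L=o(1)$. By Lemma 6, each substitute for $T_U$ has error at most $e^{-\log^3d}$ on $\mathcal E$. Since $\eta\ge d^{-1/2}$, this gives $|\hat F-F|\le e^{O(\log^2d)-\log^3d}$.

If $n<d^{m+1}$, take instead $\hat F:=(\langle Y_1,Y_2\rangle/\Delta^2)^2$, and let $\mathcal E$ be the event $|\langle Y_1,Y_2\rangle/\Delta^2-z_1z_2x|\le1/100$.

In both cases, $P:=\Pi(\hat F)$ satisfies $|P-x|\le e^{-\log^3d}$ on $\mathcal E$.

*The complement of $\mathcal E$.* The degree of $P$ and the logarithm of its mass are at most a fixed power of $\log d$. Hence $\mathbb E(P-x)^4\le\exp(\log^{C_1}d)$, for some $C_1\ge3$ that does not depend on $C$.

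By the Marcinkiewicz–Zygmund inequality, a centered sum of $N$ independent signed products of at most $q$ entries of $Y$ has $L^p$ norm $O(\sqrt N\,p^q)$. It is thus $O(\sqrt N\,p^q)$ with probability at least $1-e^{-p}$. We apply this with $p=\log^{C_1+1}d$, given the centers for $\hat T_S$, and given all latent variables for the other quantities.

The deviations of $\hat T_S$, of $W_{ik}$ and of $\langle Y_1,Y_2\rangle/\Delta^2$ are then $O(p^q)$ times $(n\eta^{2q})^{-1/2}$, $\Delta^{-1}$ and $\sqrt d/\Delta^2$ respectively. Their biases are $O(d^{-1/2})$ by Lemma 1(2). For $C$ large, we get $\mathbb P(\mathcal E^c)\le d^{O(1)}e^{-p}$, and Cauchy–Schwarz gives the bound on $\mathbb E(P-x)^2$. Finally, $\mathrm{Corr}^2_{\le D}\ge\mathbb Ex^2-\mathbb E(P-x)^2$ by orthogonal projection. ∎

## Appendix B. Proof of Theorem 3

Set $\theta:=d\gamma^4\le4\Delta^4/d$ and $\nu:=n/K$. As $\varepsilon$ is small, we have $D\theta\le1/8$ and $K\ge2D+2$. An even word is *low* if its size is at most $2m$, and *high* otherwise. We identify a function $f$ on $\{\pm1\}^d$ with its multilinear expansion $\sum_Sf_Sc^S$, and write $\mathbb E_c$ for the uniform average.

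### B.1 Poissonization and form of the certificate

Keep rows $1$ and $2$, and let the number $N$ of other rows be Poisson with mean $n$. Among these other rows, the groups have independent Poisson$(\nu)$ sizes. We build a variable $\Psi$ which is a certificate conditionally on each value of $N$. The correlation is at least $1/K$ and is nondecreasing in the sample size, and $\mathbb P(N\ge n)\ge1/2$. So the original model satisfies
$$\mathrm{Corr}^2_{\le D}-K^{-2}\le2\,(\mathbb E\Psi^2-K^{-2}).\tag{14}$$

For a nonempty even word $S$, set
$$\Xi_{k,S}:=c_k^S\quad(S\text{ low}),\qquad\qquad\Xi_{k,S}:=\sum_{i\ge3:\ k^*(i)=k}\zeta_i^S\quad(S\text{ high}).$$
The vectors $(\Xi_{k,S})_S$ are i.i.d. over $k$. Their coordinates are centered and orthogonal, with variance $v_S=1$ for low $S$ and $v_S=\nu\gamma^{2|S|}$ for high $S$.

For even words $A,A'$ and a list $\mathbf S=(S_1,\dots,S_r)$ of nonempty even words, with $0\le r\le D$, define
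$$\Psi_{A,A',\mathbf S}:=\frac{1-x}{K-1}\ \zeta_1^A\zeta_2^{A'}\ \frac1{(K-2)_r}\sum_{k_1,\dots,k_r}\prod_{l=1}^r\Xi_{k_l,S_l}.$$
The sum is over distinct labels outside $\{k^*(1),k^*(2)\}$. We look for $\Psi=\sum\lambda_{A,A',\mathbf S}\Psi_{A,A',\mathbf S}$.

Two summands are orthogonal unless they have the same pair $(A,A')$ and the same set $\{k_1,\dots,k_r\}$. Since $r!/(K-2)_r\le(2D/K)^r$, Cauchy–Schwarz gives
$$\mathbb E\Psi^2\le\frac1{K(K-1)}\sum_{r=0}^D\Big(\frac{2D}K\Big)^r\|\lambda\|_r^2,\qquad\|\lambda\|_r^2:=\sum_{A,A',S_1,\dots,S_r}\lambda^2_{A,A',\mathbf S}\ \gamma^{2|A|+2|A'|}\prod_lv_{S_l}.\tag{15}$$

### B.2 Choice of the coefficients

Let $g,g',\varphi$ be even functions on the cube, with $\mathbb E_c\varphi=0$, and let $\tau\in\mathbb R$. Consider
$$P:=g(Y_1/\eta)\,g'(Y_2/\eta)\prod_{i\ge3}\big(\tau+\varphi(Y_i/\eta)\big).$$
Put $t:=\nu\varphi-\log\mathbb E_ce^{\nu\varphi}$ and $\mathcal Z:=(\mathbb E_ce^{\nu(\tau-1+\varphi)})^K$.

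Given $c_k$, the factors of $P$ coming from the rows $i\ge3$ of group $k$ have mean $e^{\nu(\tau-1+\varphi(c_k))}$. By Lemma 2, inserting $\Xi_{k,S}$ with $S$ high multiplies this mean by $\nu\partial_S\varphi(c_k)=\partial_St(c_k)$. By independence of the groups,
$$\mathbb E[xP]=\frac{\mathcal Z}K\,\mathbb E_c[gg'e^t],\qquad\mathbb E[\Psi_{A,A',\mathbf S}P]=\frac{\mathcal Z}K\,y_A\,y'_{A'}\prod_l\omega_{S_l}.\tag{16}$$
Here $y_A:=\mathbb E_c[e^t\partial_Ag]$ and $y'_A:=\mathbb E_c[e^t\partial_Ag']$. We have also set $\omega_S:=\mathbb E_c[(e^t-1)c^S]$ for low $S$, and $\omega_S:=\mathbb E_c[e^t\partial_St]$ for high $S$. Note that $\omega_\emptyset=0$.

Expanding the exponential gives
$$\mathbb E_c[gg'e^t]=\sum_{j\ge0}\frac1{j!}\sum_{A,A'}\ \sum_{S_1\oplus\dots\oplus S_j=A\oplus A'}g_A\,g'_{A'}\,t_{S_1}\cdots t_{S_j},\tag{17}$$
$$t_S=\omega_S-\sum_{j\ge2}\frac1{j!}\sum_{S_1\oplus\dots\oplus S_j=S}t_{S_1}\cdots t_{S_j}\qquad(S\text{ low}),\tag{18}$$
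$$f_S=\mathbb E_c[e^t\partial_Sf]-\sum_{j\ge1}\frac1{j!}\sum_{S_0\supset S}\ \sum_{S_1\oplus\dots\oplus S_j=S_0\setminus S}f_{S_0}\,t_{S_1}\cdots t_{S_j}.\tag{19}$$
We use (19) for $f=g$, for $f=g'$, and for $f=t$ with $S$ high. Its first term is then $y_S$, $y'_S$ or $\omega_S$.

Substitute (18) and (19) repeatedly in (17). Every $t_S$ and $\omega_S$ is $O(\|\varphi\|)$ as $\varphi\to0$, and each correction term increases the number of such factors. We thus obtain universal coefficients $\lambda$ with
$$\mathbb E_c[gg'e^t]=\sum_{r\le D}\ \sum_{A,A',\mathbf S}\lambda_{A,A',\mathbf S}\ y_A\,y'_{A'}\prod_{l=1}^r\omega_{S_l}+\text{terms of order greater than }D\text{ in }\varphi.$$

Let us check that this choice gives a certificate for each $N$. By (16), the part of $\mathbb E[(x-\Psi)P]$ that is homogeneous of degree $r\le D$ in $\varphi$ vanishes for every $\tau$. Identifying the powers of $\tau$, we get, for $N\ge r$,
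$$\mathbb E\Big[(x-\Psi)\,g(Y_1/\eta)\,g'(Y_2/\eta)\prod_{i=3}^{r+2}\varphi(Y_i/\eta)\ \Big|\ N\Big]=0 .$$
By exchangeability of the rows $i\ge3$ and polarization, $x-\Psi$ is conditionally orthogonal to every multilinear monomial of degree at most $D$ with even rows. It is also orthogonal to those with an odd row, by Lemma 2 and the symmetry of the $z_i$. By Lemma 2 again, multilinear monomials suffice.

### B.3 Bounding the trees

The substitutions are recorded by rooted plane trees. The root stands for (17). Every other vertex has one of the types low, high, $g$ or $g'$. It is a leaf if the first term of (18) or (19) was chosen.

An internal vertex $v$ has $j_v$ *ordinary* children, each low or high. If its type is high, $g$ or $g'$, it also has a *successor* of the same type. The root has two successors, of types $g$ and $g'$.

Consider a tree with $r_{\rm lo}$ low leaves and $r_{\rm hi}$ high leaves, where $1\le r=r_{\rm lo}+r_{\rm hi}\le D$. Let $h_v$ be the number of high ordinary children of $v$. Following successors matches these children with the high leaves, so that
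$$\sum_vh_v=r_{\rm hi},\qquad\sum_vj_v=r+\#\{\text{internal low vertices}\}.$$
We have $j_v\le r$, and $j_v\ge2$ at internal low vertices. Using $j\le2^{j-1}$ at these vertices, we obtain
$$\sum_vj_v\le2r,\qquad\prod_vj_v^{j_v}\le(2r)^r.\tag{20}$$
In particular, the tree has $O(r)$ vertices, and there are at most $C^r$ such trees.

Each non-root vertex is labeled by a word, subject to the constraints in (17)–(19). Its label is the sum of the labels of the leaves below it. Hence the contribution $\lambda^{\rm tree}$ of the tree to $\lambda$ is $\pm\prod_v(j_v!)^{-1}$ times the indicator of the valid leaf labelings.

Give a leaf labeled $S$ the weight $v_S$ if it is low or high, with $v_\emptyset:=0$, and the weight $\Gamma(S):=\gamma^{2|S|}$ otherwise. The weight of a labeling is the product of its leaf weights. Then $\|\lambda^{\rm tree}\|_r^2$ equals $\prod_v(j_v!)^{-2}$ times the total weight of the valid labelings.

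Let $F_v(S)$ be the total weight of the valid labelings of the subtree at $v$ in which $v$ has label $S$. Set
$$\mathcal N_v:=\|F_v\|_{\ell^2}\ \text{ if }v\text{ is low},\qquad\mathcal N_v:=\max_S\frac{F_v(S)}{\Gamma(S)}\ \text{ otherwise}.$$
At a leaf, $\mathcal N_v$ is at most $d^m$ (low), $\nu$ (high) or $1$ (types $g$ and $g'$).

**Lemma 7.** *Let $v_1,\dots,v_j$ be the ordinary children of $v$, and let $*$ denote convolution for $\oplus$. Then*
$$\|F_{v_1}*\dots*F_{v_j}\|_{\ell^2}\le H_v:=\prod_{v_i\text{ low}}\big[(2j)^m\mathcal N_{v_i}\big]\prod_{v_i\text{ high}}\big[2(2j\theta)^{m+1}\mathcal N_{v_i}\big].$$

*Proof.* The case $j=0$ is trivial. All the functions are nonnegative, so for high $v_i$ we may replace $F_{v_i}(S)$ by $\mathcal N_{v_i}\Gamma(S)\mathbf 1\{|S|\ge q\}$. By Parseval's identity and Hölder's inequality, the left-hand side is at most $\prod_i\|\sum_SF_{v_i}(S)c^S\|_{L^{2j}}$.

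Bonami's inequality [OD14, Theorem 9.21] states that $\|f\|_{L^p}\le(p-1)^{l/2}\|f\|_{L^2}$ for $p\ge2$ and $\deg f\le l$. This gives the factor for a low child. For a high child, apply it to each homogeneous part, using $\gamma^{4l}\binom dl\le\theta^l$. This gives $\mathcal N_{v_i}\sum_{l\ge q}(2j\theta)^{l/2}$, and $2j\theta\le1/4$. ∎

We have $\|\Gamma\|_{\ell^2}^2=(1+\gamma^4)^d\le4$ and $\|\Gamma*\Gamma\|_{\ell^2}^2=(1+6\gamma^4+\gamma^8)^d\le e^{7\theta}\le4$. Lemma 7 and Cauchy–Schwarz now give three bounds.

- At an internal low vertex, $\mathcal N_v\le H_v$.
- At a non-root vertex with successor $v'$, we have $\mathcal N_v\le2\mathcal N_{v'}H_v$, because $\Gamma(S_0)=\Gamma(S)\Gamma(S_0\setminus S)$ in (19).
- At the root $v$, with successors $v'$ and $v''$, the total weight is at most $2\mathcal N_{v'}\mathcal N_{v''}H_v$.

Multiplying along the tree, and using $j!\ge(j/e)^j$ and (20), we get
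$$\|\lambda^{\rm tree}\|_r^2\le C^r\,d^{mr_{\rm lo}}\,(\nu\theta^{m+1})^{r_{\rm hi}}\prod_vj_v^{(m-2)j_v+h_v}.$$
For $m\ge2$, the last product is at most $(2D)^{(m-2)r}D^{r_{\rm hi}}$ by (20). For $m=1$, it is at most $1$ because $h_v\le j_v$. In both cases,
$$\Big(\frac{2D}K\Big)^r\|\lambda^{\rm tree}\|_r^2\le C^r\Big(\frac{D^{(m-1)\vee1}d^m}K\Big)^{r_{\rm lo}}\Big(\frac{D^m\,n\,\theta^{m+1}}{K^2}\Big)^{r_{\rm hi}}\le(C\varepsilon)^r .$$
By the triangle inequality over the trees, the same bound holds for $\lambda$, with a larger $C$.

For $r=0$, we have $\lambda_{A,A'}=\mathbf 1\{A=A'\}$, so $\|\lambda\|_0^2\le e^\theta$. Since $\theta\le4\varepsilon$ and $1/K\le\varepsilon$, (15) yields $\mathbb E\Psi^2\le(1+C\varepsilon)/K^2$. The theorem follows from (14). ∎
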